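# Optimal Deterministic Multi-Item Auctions Cannot Always Be Rounded or Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-parameter environments with independent bidders and bounded values, every deterministic truthful auction can be rounded to one that reads finitely many bits of each bid, at an arbitrarily small cost in revenue. We show that this fails with several items, already for two independent additive bidders whose bounded values may be correlated across items. With three items, there is a prior on which every deterministic dominant-strategy auction whose payments come from a countable set falls short of the optimal deterministic revenue by an absolute constant. With five items, every algorithm that learns a deterministic dominant-strategy auction has a prior on which it almost surely falls short by a constant, for every number of samples. With five items, the optimal deterministic revenue is also discontinuous in the prior. The proofs rest on a local form of Roberts' theorem that survives the deletion of small sets of types.

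## 1 Introduction

Consider a seller who offers $m$ items to $n$ additive bidders with bounded values. The bidders are independent of each other, but one bidder's values for different items may be correlated. Throughout, an *auction* is deterministic, dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR). We write $\mathrm{DRev}(F)$ for the supremum of the revenues of auctions from the prior $F$.

For a single item, and more generally for any single-parameter environment, Gonczarowski and Nisan (2017, Lemma 1.2 and Proposition 6.4) showed that every auction can be *rounded*. One cuts each bidder's range into intervals of length $\varepsilon$, replaces each bid by a representative of its interval, and recomputes the payments. For well-chosen representatives, this loses at most $\varepsilon$ per winner. The rounded auction is still deterministic and exactly truthful, and it is specified by a finite table. Their learning results are built on this finiteness.

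Replacing bids by representatives makes sense for any number of items. With several items, however, the resulting allocation rule may have no truthful payments. Is this a defect of one rounding scheme, or are there deterministic auctions that no scheme can round? To cover every scheme at once, we use a very permissive definition.

**Definition 1.1 (Discrete Auction).** An auction is *discrete* under $F$ if there is a countable set that contains its payments with probability one.

An auction is discrete if its outcome depends only on a finite partition of each bidder's bids, whatever the shapes of the cells. It is also discrete if it charges only rational amounts, or if its payments are computed by a deterministic interactive protocol that almost surely stops after finitely many bits. Our first result says that all such auctions can be bounded away from optimal.

**Theorem 1.2 (See also Proposition 5.1).** *There are a constant $c>0$ and a prior $F$, for two independent additive bidders and three items with values in $[0,1]$, such that every auction that is discrete under $F$ has revenue at most $\mathrm{DRev}(F)-c$.*

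So the loss from rounding does not tend to zero as the grid is refined. This does not by itself rule out learning. The good auction in our example is essentially an affine maximizer, and such auctions can be learned (Balcan, Sandholm and Vitercik, 2016). With two more items, however, we can force the seller to know a function exactly, and samples cannot provide this.

**Theorem 1.3 (See also Proposition 6.1).** *There is a constant $c>0$ such that the following holds for two independent additive bidders and five items with values in $[0,1]$. For every randomized learning algorithm that outputs a (deterministic, DSIC and IR) auction, there is a prior $F$ such that for every $N$, with probability one, the auction output on $N$ samples from $F$ has revenue at most $\mathrm{DRev}(F)-c$.*

The prior here is chosen before $N$, and the algorithm may use unbounded computation. The same construction shows that arbitrarily small noise can destroy a constant amount of revenue.

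**Corollary 1.4.** *In the setting of Theorem 1.3, there are $c>0$ and a prior $F$ such that, for every $\delta>0$, some prior $F'$ with independent bidders can be coupled with $F$ so that no value moves by more than $\delta$, and yet $\mathrm{DRev}(F')\le\mathrm{DRev}(F)-c$.*

All three results extend to more bidders and more items. Theorem 1.3 also covers algorithms that output a lottery over auctions (a universally truthful mechanism), since drawing from the lottery can be made part of the algorithm. Our constants are small, and we do not compute them. We make no claim about mechanisms that are truthful only in expectation, about independent items, or about two items.

These results contrast with what is known in neighboring settings. In the single-parameter case, the loss from bounded communication vanishes as the number of bits grows (Blumrosen, Nisan and Segal, 2007), and polynomially many samples suffice (Gonczarowski and Nisan, 2017; Guo, Huang and Zhang, 2019). With a single buyer, slightly discounting all prices makes it safe to round them (Balcan, Blum, Hartline and Mansour, 2008). This idea underlies results on finite menus (Babaioff, Gonczarowski and Nisan, 2017) and on continuity of revenue (Hart and Nisan, 2025); see also Giannakopoulos and Hahn (2026) for discretization bounds on deterministic revenue. With several bidders and several items, one can learn approximately truthful mechanisms under independence or structured correlation (Gonczarowski and Weinberg, 2018; Brustle, Cai and Daskalakis, 2020). The latter paper also proves that the optimal Bayesian revenue is continuous.

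The closest earlier lower bounds that we know of are of a different kind. Dughmi, Han and Nisan (2014) show that correlated items can require a number of samples exponential in $m$, which is still finite for fixed $m$. Fadel and Segal (2009) show that computing truthful payments for a *given* allocation rule can require much more communication than computing the rule. In Theorem 1.2 the seller may use any allocation rule and needs only to approximate the revenue.

We now outline the proofs. We design a prior under which a good auction usually gives one item to the first bidder and all remaining items to the second. The boundary between two such outcomes is a swap of items. The two bidders must change their choices at exactly the same point, or else both will demand the same item. This forces each difference between two of the second bidder's prices to be a monotone function of the corresponding difference between the first bidder's values. Around a triangle of outcomes, both the price differences and the value differences sum to zero. This is Cauchy's equation, whose monotone solutions are affine.

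That much is the familiar reasoning behind the theorem of Roberts (1979) and its two-bidder versions in which all items are always allocated (Dobzinski and Sundararajan, 2008; Christodoulou, Koutsoupias and Vidali, 2008). The difficulty is that a seller who only approximates the revenue need not always allocate. She can cancel the sale on any small set of types, for example on thin margins around all the lines of a grid. Our main tool, Theorem 3.2, shows that prices that are close to affine must nonetheless be *exactly* affine on most types. Its proof applies self-correction, in the spirit of Blum, Luby and Rubinfeld (1993), at every scale. Theorem 1.2 follows because a nonconstant affine function is not discrete. For Theorem 1.3, we join two such triangles with different slopes by a population of types that lies on an unknown curve.

### 1.1 Structure

Section 2 fixes the model. Section 3 proves the rigidity theorem. Section 4 constructs the priors and describes their near-optimal auctions. Section 5 derives Theorem 1.2, and Section 6 derives Theorem 1.3 and Corollary 1.4. Two routine proofs are deferred to Appendix A.

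## 2 Model, Definitions, and Background

### 2.1 Auctions

The items are $0,\dots,m-1$. Bidder 1 has values $v\in[0,5]^m$ and bidder 2 has values $w\in[0,5]^m$; dividing by 5 gives the statements of Section 1. An auction is a Borel map from bids $(v,w)$ to disjoint bundles $x_1,x_2\in\{0,1\}^m$ and payments $p_1,p_2\ge0$. It must be DSIC and IR on the whole cube. Its expected revenue from $F$ is $\mathrm{Rev}^A(F)$. Additional bidders and items can be given value zero, which changes nothing below.

A learning algorithm maps $N$ independent samples from $F$, together with its own random coins, to an auction. We assume only that the revenue of its output is a measurable function of the samples, the coins and the parameters of the prior.

### 2.2 Menus and Virtual Values

Fix the bid of one bidder. The other then faces a *menu*: each bundle has a single price ($\infty$ if no bid obtains it), and she receives a bundle that maximizes her utility. If her types $v$ and $v'$ receive $x$ and $x'$, then adding the two incentive constraints gives *weak monotonicity*:
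$$\langle v-v',x-x'\rangle\ge0.\tag{2.1}$$

We use Myerson's (1981) identity along paths, much as Armstrong (1996) does along rays. Let her type be $v(r)$, where $v(\cdot)$ is a smooth path and $r$ is uniform on $[0,1]$. Her utility $u(r)$ is a maximum of finitely many smooth functions, so $u'(r)=\langle v'(r),x(r)\rangle$ almost everywhere. Integration by parts gives
$$\mathbb E[p]=\mathbb E\,\langle\bar v(r),x(r)\rangle-u(1),\qquad\text{where }\bar v(r)=v(r)+r\,v'(r).\tag{2.2}$$
We call $\bar v$ the *virtual value*.

## 3 Rigidity of Almost-Monotone Prices

This section is purely analytic. Let $\Pi=\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$, with the measure $dz_1\,dz_2$, and let $\Omega=\{z\in\Pi:\|z\|_\infty<1\}$. For $|x|<1$, the *$k$-column at $x$* is $\{z\in\Omega:z_k=x\}$. Its length, measured in either of the other coordinates, is $2-|x|\in(1,2]$. We start with a standard stability property of Cauchy's equation, proved in Appendix A.

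**Lemma 3.1.** *There is an absolute constant $C$ such that for all $f_1,f_2,f_3\in L^2(-1,1)$ there are $\alpha\in\mathbb R$ and $b\in\Pi$ with*
$$\sum_k\int_{-1}^1\bigl(f_k(x)-\alpha x-b_k\bigr)^2dx\le C\int_\Omega\Bigl(\sum_k f_k(z_k)\Bigr)^2dz.$$

In the next theorem, $z$ stands for three value differences of bidder 1, and $Z(z)$ for the three price differences that bidder 2 then faces. The sets $G$ and $R$ represent the types of the two bidders that the seller has not discarded.

**Theorem 3.2.** *For every $\beta\in(0,\frac1{100}]$ there is $\eta>0$ with the following property. Let $G\subseteq\Omega$ and $R\subseteq\mathbb R$ be measurable, with $|\Omega\setminus G|\le\eta$ and $|\mathbb R\setminus R|\le\eta$. Let $Z:G\to\Pi$ be measurable, with $\|Z(z)-z\|_\infty\le\eta$. Suppose that for all $k$, all $z,z'\in G$ and all $t\in R$,*
$$Z_k(z)<t<Z_k(z')\ \Longrightarrow\ z_k\le z'_k.\tag{3.1}$$
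*Then there are $\lambda$ and $b\in\Pi$, with $|\lambda-1|\le\beta$ and $\|b\|_\infty\le\beta$, such that $Z(z)=\lambda z+b$ for all $z\in\Omega$ outside a set of measure at most $\beta$.*

*Proof.* Put $\kappa=\sqrt\eta$. All implied constants in this proof are absolute.

Let $\nu(s)=\int_0^s\mathbf 1_R$. By (3.1), $z_k<z_k'$ implies $\nu(Z_k(z))\le\nu(Z_k(z'))$. Define the nondecreasing function
$$h_k(x)=\sup\bigl(\{-2\}\cup\{\nu(Z_k(z)):z\in G,\ z_k<x\}\bigr).$$
For $z\in G$, the number $\nu(Z_k(z))$ lies between $h_k(z_k)$ and the right limit of $h_k$ at $z_k$. After removing countably many columns from $G$, we therefore have $\nu(Z_k(z))=h_k(z_k)$ on $G$.

Consider maps $\ell(z)=\lambda z+b$ with $b\in\Pi$ and $\lambda\ge\frac12$, and write $\ell_k(x)=\lambda x+b_k$. Call $\ell$ *$\delta$-accurate* if, outside a subset of $\Omega$ of measure at most $\beta$, we have $z\in G$ and $\|Z(z)-\ell(z)\|_\infty\le\delta$. The identity is $\eta$-accurate. We show that any $\delta$-accurate map can be made $\delta/2$-accurate by changing its coefficients by $O(\delta)$. Put
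$$d_k(z)=Z_k(z)-\ell_k(z_k),\qquad f_k(x)=h_k(x)-\nu(\ell_k(x)).$$
On $G$ we have $\sum_kd_k=0$. Moreover, $f_k(z_k)$ is the signed measure of the part of $R$ between $\ell_k(z_k)$ and $Z_k(z)$. In particular $|f_k(z_k)|\le|d_k(z)|$.

*Step 1: The holes in $R$ are usually negligible.* Call $x$ *$k$-clear* if
$$\bigl|[\ell_k(x)-6\delta,\ \ell_k(x)+6\delta]\setminus R\bigr|\le\kappa\delta.$$
By Fubini's theorem, the left side integrates over $x$ to at most $24\eta\delta$. So the points that are not $k$-clear have measure at most $24\kappa$. For $z\in G$,
$$z_k\text{ is $k$-clear and }|f_k(z_k)|\le4\delta\ \Longrightarrow\ |d_k(z)-f_k(z_k)|\le\kappa\delta.\tag{3.2}$$
Indeed, $|d_k(z)|>6\delta$ would give $|f_k(z_k)|\ge(6-\kappa)\delta>4\delta$. Hence $|d_k(z)|\le6\delta$, and (3.2) follows from clearness.

*Step 2: Self-correction.* Let $B_k$ be the set of $x\in(-1,1)$ that are not $k$-clear or have $|f_k(x)|>\delta$. In the latter case the whole $k$-column at $x$ lies in the exceptional set of $\ell$. Thus $|B_k|\le24\kappa+\beta\le\frac18$.

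For all $x$ outside a set of measure $2\eta$, the part of the 1-column at $x$ that is missing from $G$ has length at most $\frac12$. Such a column contains a point $z\in G$ with $z_2\notin B_2$ and $z_3\notin B_3$. By (3.2), $|d_2(z)|,|d_3(z)|\le2\delta$, and so $|f_1(x)|\le|d_1(z)|\le4\delta$. The same argument applies to the other coordinates. Hence there are sets $B_k'$ of measure $O(\kappa)$ outside which $x$ is $k$-clear and $|f_k(x)|\le4\delta$. Note that the bound on $|B'_k|$ does not involve $\beta$.

*Step 3: Improving the map.* Let $\tilde f_k$ equal $f_k$ outside $B_k'$ and $0$ on $B_k'$. Let $G'$ be the set of $z\in G$ with $z_k\notin B_k'$ for all $k$, so that $|\Omega\setminus G'|=O(\kappa)$. By (3.2), $|\sum_k\tilde f_k(z_k)|\le3\kappa\delta$ on $G'$. Elsewhere this sum is at most $12\delta$ in absolute value. Lemma 3.1 now gives $\alpha$ and $b'\in\Pi$ with
$$\sum_k\int_{-1}^1\bigl(\tilde f_k(x)-\alpha x-b'_k\bigr)^2dx=O(\kappa\delta^2).$$
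Since $|\tilde f_k|\le4\delta$, the coefficients $\alpha$ and $b'$ are $O(\delta)$. By Chebyshev's inequality and (3.2), outside a subset of $\Omega$ of measure $O(\kappa)$ we have
$$|d_k(z)-\alpha z_k-b_k'|\le\delta/4+\kappa\delta\le\delta/2\quad\text{for all }k.$$
For small $\eta$ this measure is at most $\beta$. So $\ell(z)+\alpha z+b'$ is $\delta/2$-accurate.

Iterating from the identity gives $2^{-i}\eta$-accurate maps for all $i$. Their coefficients stay within $O(\eta)$ of those of the identity, and they converge to a map $\ell^*$. We have $Z(z)=\ell^*(z)$ unless $z$ lies in all but finitely many of the exceptional sets. By Fatou's lemma, such points have measure at most $\beta$. ∎

## 4 A Market of Swaps

In this section we construct priors whose near-optimal auctions meet the hypotheses of Theorem 3.2. The priors depend on a small parameter $\gamma>0$, which will eventually be fixed. The notation $O(\cdot)$ and $o(1)$ refers to $\gamma\to0$, uniformly over all auctions and over the function $g$ introduced below. We treat $m=3$ and $m=5$ together.

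### 4.1 The Priors

A *regular* type has a *level* $\theta\in[0,1]$ and a *shape*. The shape is $s$ for bidder 1 and $y$ for bidder 2, with $s_0=y_0=0$ and all entries in $[-11,11]$. The values are
$$v_j=2+\gamma(1000\,\theta+s_j),\qquad w_j=1+\gamma\Bigl(1000\,\theta+y_j-\tfrac1{m-1}\sum_iy_i\Bigr).$$
A regular type is *high* if $\theta\ge\frac12$, and *low* if $\theta\le\frac14$. Put $\mu_1=\mu_2=2$ and $\mu_3=\mu_4=3$, and define the *scores* of bidder 1 by
$$q_0=0,\qquad q_j=2-\tfrac{\mu_j}2(4-s_j)\quad(j\ne0).$$

**Heavy populations.** For $(j,j')\in\{(1,2),(3,4)\}$, draw $r\in[0,1]$ and $\zeta\in[-1,1]$ uniformly and independently, and set $\theta=1-r$. We call $j$ and $j'$ the *active* items.

- Population $\mathcal A_{jj'}$ of bidder 1 has $(s_j,s_{j'})=(4,4)-r^{\mu_j-1}(4+\zeta,4-\zeta)$, and $s_i=-10$ for the other $i\ne0$.
- Population $\mathcal B_{jj'}$ of bidder 2 has $(y_j,y_{j'})=r\,(4+\zeta,4-\zeta)$, and $y_i=10$ for the other $i\neq0$.

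We use $(q_j,q_{j'})$ and $(y_j,y_{j'})$ as coordinates on these populations. Each point of $[0.8,1.2]^2$ corresponds to exactly one type, this type is high, and the density is bounded below on this square. A heavy type is *central* if its coordinates lie in $[0.85,1.15]^2$.

**Light populations** (for $m=5$ only). These have level 1. Call $g:[-1,1]\to\mathbb R$ *admissible* if it is continuously differentiable with $|g|,|g'|\le\frac1{10}$.

- Population $\mathcal B_{13}$ has $y=(0,\,-10+\tau,\,10,\,-10,\,10)$, with $\tau$ uniform on $[-0.01,0.01]$.
- Population $\mathcal A^g_{13}$ consists of types $v^g(t)$, with $t$ uniform on $[-1,1]$. They have $s_2=s_4=-10$ and
$$q_1=1+\frac{t+5g(t)}{1000},\qquad q_3=1+\frac{-t+6g(t)}{1000}.$$

On $\mathcal A_{13}^g$,
$$q_1-q_3=\frac{2t-g(t)}{1000},\qquad s_1-s_3=-\frac13+\frac{5t/3+g(t)}{1000}.\tag{4.1}$$
Both quantities increase along the curve, but changing $g(t)$ moves them in opposite directions.

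**The priors.** Bidder 1 has type $v^{\rm one}=(2,0,\dots,0)$ with probability $\frac7{10}$, has type $v^{\rm all}=(5,4,\dots,4)$ with probability $\frac2{10}$, and is regular otherwise. The first two types serve only to make it unprofitable to sell two items to a regular type. Bidder 2 is always regular.

- In the three-item prior $F^{(3)}$, regular types are drawn from $\mathcal A_{12}$ and $\mathcal B_{12}$.
- In the five-item prior $F^g$, a regular type of either bidder is light with probability $\gamma$. Otherwise it comes from one of her two heavy populations, with equal probabilities.

The levels dominate the shapes in the following sense.

**Lemma 4.1.** *Let two types of one bidder have the regular form, with levels that differ by at least $\frac14$. Against any fixed bid, the type with the higher level receives at least as many items as the other.*

*Proof.* Their difference is $\gamma(L\mathbf 1+d)$, with $L\ge250$ and $\|d\|_\infty\le44$. If the higher type received fewer items, then the left side of (2.1) would be at most $\gamma(-250+5\cdot44)<0$. ∎

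### 4.2 The Benchmark Auction

*Alternative $j$* is the allocation that gives item $j$ to bidder 1 and all other items to bidder 2. For a regular profile, let $o^*(v,w)$ be the smallest $j$ that maximizes $q_j-y_j$. For an active item $j$ of a heavy type $w$, put $P_j^*(w)=4-\frac2{\mu_j}(2-y_j)$, so that
$$s_j-P_j^*(w)=\tfrac2{\mu_j}(q_j-y_j).\tag{4.2}$$

**Lemma 4.2.** *For each of the priors there is an auction $A^*$ that behaves as follows on the support.*

- *Type $v^{\rm one}$ buys item $0$ for $2$, and bidder 2 receives the rest.*
- *Type $v^{\rm all}$ buys all items for $4m-2$.*
- *A regular profile results in alternative $o^*$.*
- *Regular types have utility $O(\gamma)$, and a heavy type with $r=1$ has utility $0$ unless her opponent is light.*

The proof, in Appendix A, lists the menus. It uses the function $g$ only to price bidder 1 against $\mathcal B_{13}$.

### 4.3 Near-Optimal Auctions

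Let $v^{\rm top}$ have the regular form, with shape $0$ and level $2$. Given an auction and a bid $w$, let $k(w)$ be the number of items that $v^{\rm top}$ receives against $w$. By Lemma 4.1, no regular type receives more. Let $\chi(w)\in\{0,1\}$ indicate whether $v^{\rm one}$ receives item $0$. Call $w$ *sound* if $\chi(w)=1$ and $k(w)\le1$.

**Lemma 4.3.** *There is a number $U$, depending only on $\gamma$ and $m$, such that $A^*$ has revenue at least $U-O(\gamma^2)$ and every auction has revenue at most $U+O(\gamma^2)$. Call an auction* near-optimal *if its revenue is at least $U-\gamma^{3/2}$. In a near-optimal auction:*

a. *$w$ is unsound with probability $O(\gamma^{3/2})$.*

b. *With probability $1-O(\gamma^{3/2})$, either $v$ is not regular or the allocation is an alternative.*

c. *Given that both types are heavy, the allocation is alternative $o^*$ with probability $1-o(1)$.*

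*Proof.* Give each heavy type its virtual value along the path obtained by varying $r$ with $\zeta$ fixed. For light types put $\bar v=v$ and $\bar w=w$. Then $\bar v_j=2+O(\gamma)$ and $\bar w_j=1+O(\gamma)$. Define
$$S(v,w)=\langle\bar w,x_2\rangle+\begin{cases}\langle\bar v,x_1\rangle&\text{if $v$ is regular},\\ p_1&\text{otherwise}.\end{cases}$$
By (2.2) and IR, the revenue is at most $\mathbb E S$.

Let $S^*$ be the same quantity for $A^*$, and let $U$ be its expectation with the light populations removed from the prior. Light types have probability $O(\gamma)$ and change $S^*$ by $O(\gamma)$, so $\mathbb ES^*=U+O(\gamma^2)$. By (2.2) and the last part of Lemma 4.2, the revenue of $A^*$ is $\mathbb ES^*-O(\gamma^2)$. It remains to compare $S$ with $S^*$ for each fixed $w$.

*Unsound bids.* Write $k=k(w)$ and $\chi=\chi(w)$. By imitating $v^{\rm one}$ or $v^{\rm top}$, type $v^{\rm all}$ obtains utility at least $3\chi$ and at least $2k-O(\gamma)$. So, up to $O(\gamma)$, the value of $S$ is at most

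- $m+\chi$ at $v^{\rm one}$,
- $4m+1-\max\{3\chi,2k\}$ at $v^{\rm all}$, and
- $m+k$ at regular types.

Therefore
$$10\,\mathbb E_vS\le16m+2+\bigl[7\chi-2\max\{3\chi,2k\}+k\bigr]+O(\gamma),$$
whereas $10\,\mathbb E_vS^*=16m+4+O(\gamma)$. The bracket is at most $0$ if $\chi=0$, and at most $1$ if $\chi=1$ and $k\ge2$. So every unsound $w$ has $\mathbb E_v(S^*-S)\ge\frac1{20}$.

*Sound bids.* At $v^{\rm one}$ we have $S\le S^*$, since she pays at most $2$ and holds item $0$. At $v^{\rm all}$ we have $S\le4m-2=S^*$, since her utility is at least $3$.

Let $v$ be regular, so that she receives at most one item. If the allocation is not an alternative, then $S\le m+O(\gamma)\le S^*-\frac12$. If it is an alternative, then $|S-S^*|=O(\gamma)$. Profiles of this last kind that contain a light type therefore contribute $O(\gamma^2)$ in total.

Finally, let both types be heavy. The value of $S$ at alternative $j$, minus its value at alternative $0$, is $2\gamma(q_j-y_j)$ if $j$ is active for both bidders. For every other $j\neq0$ it is at most $-6\gamma$, and $q_j-y_j<0$. Hence $o^*$ maximizes $S$. Every other alternative loses at least $\gamma\Delta(v,w)$, where $\Delta$ is almost surely positive and has a distribution that does not depend on $\gamma$.

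Summing over the cases gives the upper bound on the revenue. In a near-optimal auction the listed losses total $O(\gamma^{3/2})$, which gives (a) and (b). It also shows that the expectation of $\Delta$ on the event that a sound heavy profile receives a wrong alternative is $O(\sqrt\gamma)$. Together with (a) and (b), this gives (c). ∎

We next translate Lemma 4.3 into statements about menus. Against a bid $w$, define
$$P_j(w)=\bigl(\text{price of }\{j\}-\text{price of }\{0\}\bigr)/\gamma.$$
Against a bid $v$, define
$$Q_j(v)=\bigl(\text{price of all items but }0-\text{price of all items but }j\bigr)/\gamma.$$
Each is defined, possibly as an infinite value, when the bundle of alternative $0$ has a finite price. If a regular profile results in alternative $j$, then
$$j\text{ maximizes }s_i-P_i(w)\quad\text{and}\quad j\text{ maximizes }Q_i(v)-y_i,\tag{4.3}$$
whenever the respective quantities are defined.

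**Lemma 4.4.** *To every auction one can assign measurable sets $V$ and $W$ of regular types of bidders 1 and 2, not depending on $g$, such that the following holds. If the auction is near-optimal for one of the priors, then $V$ and $W$ contain a $1-o(1)$ fraction of each population of that prior, and:*

a. *For high $v\in V$ and high $w\in W$, the allocation is an alternative.*

b. *For central $v\in V\cap\mathcal A_{jj'}$, each of the alternatives $0,j,j'$ occurs with positive probability over $w$, and $Q_i(v)=q_i+o(1)$ for $i\in\{j,j'\}$.*

c. *For central $w\in W\cap\mathcal B_{jj'}$, we have $P_i(w)=P_i^*(w)+o(1)$ for $i\in\{j,j'\}$, and $P_i(w)\ge3.5$ for the other $i\ne0$.*

*Proof.* Let $\varepsilon=o(1)$ be a positive bound on the failure probability in Lemma 4.3(c). Let $V$ consist of the regular types that satisfy two conditions against a random heavy opponent:

- The allocation is an alternative with probability at least $\frac9{10}$.
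- If the type is itself heavy, then the allocation is alternative $o^*$ with probability at least $1-\sqrt\varepsilon$.

Define $W$ in the same way, and also require soundness. Every population has probability $\Omega(\gamma)$, so Lemma 4.3 and Markov's inequality give the claim about fractions.

(a) A heavy type is low with probability $\frac14$. So some low type receives an item against $w$. By Lemma 4.1 and soundness, $v$ receives exactly one item. Similarly, some low type receives $m-1$ items against $v$, and so $w$ receives at least $m-1$ items.

(b) Let $\rho=\varepsilon^{1/8}$ and $a\in\{0,j,j'\}$. Consider the types of $\mathcal B_{jj'}$ whose coordinates are within $\rho$ of $(q_j,q_{j'})$ and for which $o^*=a$. They have probability $\Omega(\rho^2)$, which is much larger than $\sqrt\varepsilon$. So with positive probability such a type does result in alternative $a$. By (4.3), $Q_a-Q_b\ge q_a-q_b-2\rho$ for all $a,b\in\{0,j,j'\}$, which proves the claim.

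(c) The claim for active items follows in the same way, using (4.2). If $m=5$, consider the types in the other heavy population of bidder 1 that have both active entries of $s$ above $3.5$. They have constant probability, and $o^*=0$ for all of them against $w$. So one of them receives alternative $0$, and (4.3) gives the bound. ∎

## 5 Rounding Near-Optimal Auctions Is Impossible

In this section we derive Theorem 1.2. We first use Theorem 3.2 to turn the approximate prices of Lemma 4.4 into exact ones.

Fix a pair $(j,j')$ of active items. The *hexagon types* are the types of $\mathcal A_{jj'}$ for which
$$z(v)=100\,(q_j-1,\ q_{j'}-q_j,\ 1-q_{j'})$$
lies in $\Omega$. The *test types* are the hexagon types and, if $m=5$, the types $v^g(t)$ for all admissible $g$ and all $t$. Every test type is high and has $s_i\le3.4$ for all $i$.

**Proposition 5.1.** *For every near-optimal auction there are $\lambda_j=1+o(1)$, $c_j=o(1)$ and a set $X_j\subseteq(0.99,1.01)$ whose complement in this interval has measure $o(1)$, such that every test type $v\in V$ satisfies:*

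a. *$Q(v)$ is defined, and $Q_i(v)\le10$ for all $i$.*

b. *If $q_j(v)\in X_j$, then $Q_j(v)=\lambda_jq_j(v)+c_j$.*

*Proof.* Let $v\in V$ be a test type and let $w\in W\cap\mathcal B_{jj'}$ be central. By Lemma 4.4(a), the allocation is an alternative. By Lemma 4.4(c) and (4.2),
$$s_i-P_i(w)=\tfrac2{\mu_j}(q_i-y_i)+o(1)\ \text{ for }i\in\{0,j,j'\},\qquad s_i-P_i(w)<0\ \text{ otherwise}.\tag{5.1}$$
Choose such a $w$ with $y_j,y_{j'}\ge1.05$. By (5.1) the result is alternative $0$. So $Q(v)$ is defined, and $Q_i(v)\le y_i\le10$. This proves (a).

For (b), put $\hat y_0=0$, $\hat y_j=y_j-1$ and $\hat y_{j'}=y_{j'}-1$. The three coordinates of $z$ correspond to the ordered pairs $(a,b)=(j,0),(j',j),(0,j')$. For such a pair, let $d$ be the third element of $\{0,j,j'\}$. A *reader* for $(a,b)$ is a type $w\in W\cap\mathcal B_{jj'}$ with
$$|\hat y_a-\hat y_b|\le0.02\qquad\text{and}\qquad0.05\le\hat y_d-\hat y_a\le0.1.$$
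Readers are central. We say that $w$ *reads* the number $100(\hat y_a-\hat y_b)\in[-2,2]$.

Consider hexagon types in $V$, and, if $(a,b)=(j,0)$, all other test types in $V$ as well. Against a reader, each of them has $q_d-y_d<q_a-y_a-0.04$. By (5.1), the result is therefore alternative $a$ or $b$. Suppose that two such types satisfy
$$Q_a(v)-Q_b(v)<y_a-y_b<Q_a(v')-Q_b(v').$$
By (4.3), the result is $b$ at $v$ and $a$ at $v'$. By (2.1), $s_a-s_b$ is no larger at $v$ than at $v'$. Since $q_a-q_b$ is an increasing function of $s_a-s_b$, we conclude that
$$q_a(v)-q_b(v)\le q_a(v')-q_b(v').\tag{5.2}$$

Let $G\subseteq\Omega$ be the image of the hexagon types in $V$, and put
$$Z=100\,(Q_j-1,\ Q_{j'}-Q_j,\ 1-Q_{j'}).$$
By Lemma 4.4(b), $\|Z(z)-z\|_\infty=o(1)$. The map $Z$ is measurable, because each price involved is the conditional expectation of $p_2$ on an event of positive probability. Let $R$ consist of all $t\notin[-2,2]$, together with those $t$ that are read, for each of the three pairs, by a set of readers of positive length. The densities are bounded below, so Lemma 4.4 and Fubini's theorem give $|\Omega\setminus G|=o(1)$ and $|\mathbb R\setminus R|=o(1)$. Condition (3.1) is vacuous for $|t|>2$, and otherwise it is (5.2). Theorem 3.2 thus gives $\lambda=1+o(1)$ and $e\in\Pi$ with $e=o(1)$, such that $Z(z)=\lambda z+e$ outside a set of measure $o(1)$.

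It remains to pass to all test types. Let $X'$ be the set of $x\in(-1,1)$ such that this equality holds on a part of the 1-column at $x$ of positive length. Let $X$ be the set of density points $x$ of $X'$ for which $\lambda x+e_1$ is a density point of $R$. Then $(-1,1)\setminus X$ has measure $o(1)$.

Let $v\in V$ be a test type with $x=100(q_j(v)-1)\in X$, and put $\xi=100(Q_j(v)-1)$. Suppose that $\xi>\lambda x+e_1$. Choose $t\in R\cap[-2,2]$ strictly between these two numbers. Then choose $z\in G$ with $z_1>x$ and $Z_1(z)=\lambda z_1+e_1<t$. Now $Z_1(z)<t<\xi$, so (5.2) for the pair $(j,0)$ gives $z_1\le x$, a contradiction. The case $\xi<\lambda x+e_1$, including $\xi=-\infty$, is symmetric. Hence $\xi=\lambda x+e_1$, and undoing the rescaling proves (b). ∎

*Proof of Theorem 1.2.* Take $F=F^{(3)}$, with $\gamma$ small and fixed. Suppose that a near-optimal auction has its payments almost surely in a countable set $C$. By Lemma 4.4(b), for almost every hexagon type $v\in V$, the number $\gamma Q_1(v)$ is a difference of two elements of $C$. But Proposition 5.1 gives $Q_1(v)=\lambda_1q_1(v)+c_1$ on a set of hexagon types of positive probability. This is a contradiction, because $\lambda_1\neq0$ and $q_1$ has no atoms.

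So every discrete auction has revenue below $U-\gamma^{3/2}$. By Lemma 4.3, this is at most $\mathrm{DRev}(F)-\frac12\gamma^{3/2}$. ∎

## 6 Beyond Rounding: Learning and Continuity

In this section we derive Theorem 1.3 and Corollary 1.4. The two heavy populations fix $Q_1$ and $Q_3$ exactly. They therefore fix the point at which a light bidder 2 switches between alternatives $1$ and $3$. Bidder 1 must switch at the same point, and the price that makes her do so depends on $g$.

**Proposition 6.1.** *For all small enough $\gamma$, the following holds. If the admissible functions $g$ and $\tilde g$ differ on a set of measure at least $1$, however slightly, then no auction is near-optimal for both $F^g$ and $F^{\tilde g}$.*

*Proof.* Suppose that some auction is. The sets $V$ and $W$, and the objects constructed from them in Proposition 5.1, are the same for both priors. Apply that proposition to both pairs of active items, and put
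$$L(v)=\lambda_1q_1(v)+c_1-\lambda_3q_3(v)-c_3.$$
Let $T$ be the set of $\tau\in[-0.01,0.01]$ whose type in $\mathcal B_{13}$ belongs to $W$. Its complement in this interval has measure $o(1)$.

Along either curve, each of $q_1$, $q_3$ and $L$ is a monotone function of $t$ whose derivative is bounded away from zero. The first two take values in $(0.99,1.01)$, and the third takes values in $(-0.01,0.01)$. Hence, for all $t$ outside a set of measure $o(1)$:

- $v^g(t)$ and $v^{\tilde g}(t)$ both belong to $V$;
- both have $q_1\in X_1$ and $q_3\in X_3$; and
- $L(v^g(t))$ is a density point of $T$.

Choose such a $t$ with $g(t)\ne\tilde g(t)$. Of the two types, let $v^+$ be the one whose function is larger at $t$, and let $v^-$ be the other. Since $5\lambda_1-6\lambda_3<0$, we have $L(v^+)<L(v^-)$. One of these two numbers is a density point of $T$, so there is $\tau\in T$ with
$$L(v^+)<\tau<L(v^-).$$

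Let $w$ be the corresponding light type. By Lemma 4.4(a), both $(v^+,w)$ and $(v^-,w)$ result in alternatives. At both profiles, Proposition 5.1 gives $Q_i-y_i\le0$ for $i\in\{0,2,4\}$, while $Q_1-y_1>0$ and
$$(Q_1-y_1)-(Q_3-y_3)=L-\tau.$$
By (4.3), $v^+$ receives item $3$ and $v^-$ receives item $1$. But by (4.1), $s_1-s_3$ is strictly larger at $v^+$ than at $v^-$. This contradicts (2.1). ∎

From now on $\gamma$ is fixed. We take it small enough for Proposition 6.1, and small enough that the $O(\gamma^2)$ terms in Lemma 4.3 are at most $\frac18\gamma^{3/2}$.

*Proof of Theorem 1.3.* Let $a_0,a_1,\dots$ be independent and uniform on $[-1,1]$, and put
$$g_a(t)=\frac1{40}\sum_{i\ge0}a_i\,(t/2)^i.$$
Every $g_a$ is admissible and is analytic on $(-2,2)$. So two distinct such functions agree at only finitely many points of $[-1,1]$. By Proposition 6.1, any given auction is near-optimal for $F^{g_a}$ for at most one sequence $a$.

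Fix $N$. Let $\omega$ consist of the algorithm's coins and of the population labels and parameters $r,\zeta,t,\tau$ of the $N$ samples. It is independent of $a$. Given $\omega$, the samples depend on $a$ only through the values of $g_a$ at no more than $N$ points.

Fix $\omega$ and all $a_i$ with $i>N$. These values are then at most $N$ affine functions of $(a_0,\dots,a_N)$, so they are constant along some nonzero direction in $\mathbb R^{N+1}$. On each line in that direction, the algorithm outputs a single auction, and this auction is near-optimal at no more than one point of the line. By Fubini's theorem, the output is near-optimal with probability zero over $(a,\omega)$.

Taking a countable union over $N$, almost every $a$ has the following property: for every $N$, the output on $N$ samples from $F^{g_a}$ is almost surely not near-optimal. Its revenue is then below $U-\gamma^{3/2}\le\mathrm{DRev}(F^{g_a})-\frac12\gamma^{3/2}$. ∎

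*Proof of Corollary 1.4.* For $\sigma\in[0,\frac1{10}]$, write $F^\sigma$ for the prior with $g\equiv\sigma$. Take $F=F^0$ and $F'=\frac12(F^0+F^\sigma)$ with $\sigma>0$. Bidder 2 has the same distribution in both components, so the bidders are independent under $F'$. The natural coupling of $F$ and $F'$ moves each value by $O(\sigma)$.

Every auction earns at most $U+\frac18\gamma^{3/2}$ from each component. By Proposition 6.1, it earns less than $U-\gamma^{3/2}$ from one of them. Therefore, for every such $\sigma$,
$$\mathrm{DRev}(F')\le U-\tfrac7{16}\gamma^{3/2}\le\mathrm{DRev}(F)-\tfrac14\gamma^{3/2}.\qquad∎$$

## A Proofs Omitted from the Main Text

### A.1 Proof for Section 3

*Proof of Lemma 3.1.* Define $T:L^2(-1,1)^3\to L^2(\Omega)$ by $(Tf)(z)=\sum_kf_k(z_k)$. Then
$$\|Tf\|^2=\sum_k\int(2-|x|)f_k(x)^2dx+2\sum_{k<l}\iint_{|x+x'|<1}f_k(x)f_l(x')\,dx\,dx'.$$
So $T^*T$ is an invertible multiplication operator plus a Hilbert–Schmidt operator. It is therefore Fredholm, and $T$ is bounded below on the orthogonal complement of its kernel.

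It remains to identify the kernel. Suppose that $Tf=0$. Differentiating in the sense of distributions along $(1,0,-1)$ and then along $(1,-1,0)$ gives $f_1''=0$. By symmetry, $f_k(x)=\alpha_kx+b_k$ for each $k$. The sum $\sum_k(\alpha_kz_k+b_k)$ vanishes on $\Omega$ exactly when the $\alpha_k$ are equal and $b\in\Pi$. ∎

### A.2 Proof for Section 4

*Proof of Lemma 4.2.* We specify the menus. The empty bundle is always free. Against a bid outside the support, nothing else is offered. Thus feasibility needs checking only when both bids are in the support.

*Bidder 2.* Against $v^{\rm all}$ she is offered nothing. Against $v^{\rm one}$ she is offered all items but $0$, for $m-1$. Against a regular $v$ she is offered, for each $j$, all items but $j$, for $m-1-\gamma q_j$. Her utility from this last option is
$$\gamma\bigl(1000(m-1)\theta+q_j-y_j\bigr),$$
which is nonnegative for $j=0$. So alternative $o^*$ is a best choice for her, and she also accepts the offer against $v^{\rm one}$.

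*Bidder 1.* Against every $w$ in the support she is offered item $0$ for $2$, all items for $4m-2$, and two further single items, each such item $j$ for $2+\gamma P_j^*(w)$. Item $0$ is a best choice for $v^{\rm one}$, and the grand bundle is a best choice for $v^{\rm all}$. A regular type's best choice is an offered single item that maximizes $s_j-P_j^*(w)$, where $P_0^*=0$. The two further items are as follows.

- If $w$ is heavy, they are its active items. No other $j\ne0$ maximizes $q_j-y_j$, since $q_j\le2<10=y_j$. So by (4.2), item $o^*$ is a best choice.

- If $w\in\mathcal B_{13}$, they are items $1$ and $3$. Here $o^*=1$ on $\mathcal A_{12}$, where $s_1-s_3\ge9$, and $o^*=3$ on $\mathcal A_{34}$, where $s_1-s_3\le-9$. On $\mathcal A_{13}^g$, we have $o^*=1$ if $q_1-q_3\ge\tau$ and $o^*=3$ otherwise. Both expressions in (4.1) are continuous and strictly increasing in $t$. So there is a threshold $\pi(\tau)\in[-1,0]$, nondecreasing in $\tau$, such that for every regular type in the support, $o^*=1$ exactly when $s_1-s_3\ge\pi(\tau)$. Set $P_3^*=-20$ and $P_1^*=-20+\pi(\tau)$. Then item $o^*$ is again a best choice.

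Breaking ties as described on the support, and by a fixed order elsewhere, gives a feasible, DSIC and IR auction. The utilities of regular types are $O(\gamma)$.

Finally, a heavy type with $r=1$ has level $0$, so alternative $0$ gives her utility $0$. If she is bidder 1, then $q_j<0$ for all $j\ne0$, while a heavy opponent has $y_j\ge0$. If she is bidder 2, then $y_j\ge3$ for all $j\ne0$, while a heavy opponent has $q_j\le2$. In both cases $o^*=0$. Such a bidder 2 also has utility $0$ against $v^{\rm one}$ and $v^{\rm all}$. ∎
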